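# SPLITTING WITHOUT ADDITIVITY FOR SEPARATELY MONOTONE MIXED QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider mixed quasivariational inequalities in a Hilbert space whose operator $N(T_1x_1,\dots,T_mx_m)$ is maximal monotone in each argument separately but need not be a sum. We construct a predictor-corrector method that is implicit in only one argument at a time. Suppose that a solution exists and that the bifunction term is maximal monotone. If the operator is bounded on bounded sets, then $O(mk)$ auxiliary problems give accuracy $O(1/k)$, with no continuity assumption. Under partially relaxed strong monotonicity they give accuracy $O(1/k^2)$. The method uses the constants of these hypotheses and a bound on the distance to a solution. Both rates are optimal among dimension-free rates of deterministic methods, even for sums. In contrast, there is a separately monotone problem in $\mathbb R^3$ on which the Douglas-Rachford scheme has a divergent orbit for every step size.

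**AMS Subject Classification:** 47H05, 47J20, 49J40, 90C60

**Key Words:** mixed quasivariational inequality, auxiliary principle, predictor-corrector method, nonadditive operator splitting, partially relaxed monotonicity, oracle complexity

## 1. Introduction

Iterative methods for a monotone variational inequality either evaluate its operator or solve auxiliary problems containing a part of it. Methods of the first kind have known limits. After $k$ evaluations they cannot beat the order $k^{-1/2}$ in nonsmooth convex minimization, see Nemirovsky and Yudin [12], or the order $k^{-1}$ for the residual of a cocoercive operator, see Park and Ryu [13]. Splitting methods, which go back to Douglas and Rachford [5] and Lions and Mercier [11], escape these limits. Their anchored versions have rate $O(1/k)$ without any smoothness, see Kim [8] and Lieder [10]. For a strongly monotone and cocoercive summand, their cost depends on the square root of the condition number, see Giselsson [6]. All these splitting results require the operator to be a sum.

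The theory of generalized variational inequalities allows a more general coupling. Following Ding [4] and Verma [16], Zhao, Xia, Liu and Kang [18] studied operators $N(Tx,Ax)$, where $N$ is nonlinear and monotonicity is imposed on one argument at a time. Their predictor-corrector method evaluates $N$ explicitly, and their convergence theorem is finite dimensional and gives no rate. Their hypothesis suggests a question: is monotonicity in each argument enough for splitting? Nonadditive splittings are used in time integration, see van der Houwen and Verwer [7] and Buvoli and Southworth [3]. Recently, Qu, Wu and Chaffey [14] split compositions of monotone operators under a gain condition. We know of no earlier splitting complexity bound for general separately monotone operators.

In this paper we show that additivity is not needed. The classical scheme does fail (Example 2.1). However, for operators bounded on bounded sets, a different method attains the rate $O(1/k)$. Under the monotonicity hypothesis of [18] it attains $O(1/k^2)$ (Theorem 3.1). These rates are the squares of the limits for explicit methods quoted above. Up to absolute constants, no deterministic method does better in infinite dimension even when $N$ is a sum, and this includes the dependence on the number of arguments (Theorem 3.2). When the full operator is maximal monotone, we also obtain strong convergence (Corollary 3.1).

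## 2. Preliminaries

Let $H$ be a real Hilbert space and $m\ge2$. Let $T_1,\dots,T_m:H\to2^H$ have nonempty values, and let $N:H^m\to H$. Let $\varphi:H\times H\to\mathbb R$ be skew-symmetric, that is,
$$\varphi(x,x)-\varphi(x,z)-\varphi(z,x)+\varphi(z,z)\ge0,\quad\forall x,z\in H.$$
The problem is to find $x\in H$ and $u_i\in T_i(x)$ such that
$$\langle N(u_1,\dots,u_m),z-x\rangle+\varphi(z,x)-\varphi(x,x)\ge0,\quad\forall z\in H.\tag{2.1}$$
For $m=2$ this is the problem of [18] with $g=I$. A bijective $g$ is removed by taking $g(x)$ as the unknown.

Put $F(x)=N(T_1(x),\dots,T_m(x))$ and
$$B(x)=\{b\in H:\ \varphi(z,x)-\varphi(x,x)\ge\langle b,z-x\rangle\ \text{ for all }z\in H\}.$$
Then (2.1) reads
$$0\in F(x)+B(x).\tag{2.2}$$
Skew-symmetry makes $B$ monotone. The auxiliary problem of [18] has the form
$$y+\gamma b=z,\qquad b\in B(y),\tag{2.3}$$
where $\gamma>0$ and $z\in H$ are given. By Minty's theorem, it is always solvable exactly when $B$ is maximal monotone. From now on we study (2.2) for an **arbitrary maximal monotone** $B$, so convex constraints are included. Standard facts on monotone operators are taken from [1].

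For $u=(u_1,\dots,u_m)$, let $N_i(v;u)$ be the value of $N$ when $u_i$ is replaced by $v$.

**Definition 2.1.** $N$ is *separately maximal monotone* if $x\mapsto\{N_i(v;u):v\in T_i(x)\}$ is maximal monotone for every $i$ and every $u\in T_1(H)\times\dots\times T_m(H)$.

We assume this throughout. Then, for all $\gamma>0$ and $z\in H$, the auxiliary problem
$$x+\gamma N_i(v;u)=z,\qquad v\in T_i(x),\tag{2.4}$$
has a solution $(x,v)$. A *call* means solving one problem (2.3) or (2.4), or producing one element of one set $T_i(x)$.

**Definition 2.2.** Let $D\subset H$ and $1\le p\le2$. $N$ is *partially relaxed monotone of order $p$ on $D$*, with constants $\alpha_1,\dots,\alpha_m>0$, if
$$\langle N_i(v;u)-N_i(v';u),z-x'\rangle\ge-\alpha_i\|z-x\|^p\tag{2.5}$$
for all $i$, all $x,x'\in D$, $z\in H$, $v\in T_i(x)$, $v'\in T_i(x')$, and all $u\in T_1(D)\times\dots\times T_m(D)$. We write
$$\alpha=\sum_i\alpha_i,\qquad\theta_i=\alpha_i/\alpha,\qquad\theta=\min_i\theta_i.$$

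**Remark 2.1.** The case $p=2$, $D=H$ is the partially relaxed strong monotonicity of [18]. The case $p=1$ is only a boundedness condition. By monotonicity, it holds as soon as $\|N_i(v;u)-N_i(v';u)\|\le\alpha_i$. Hence it holds, with equal constants, whenever $N(T_1(D),\dots,T_m(D))$ is bounded. It allows discontinuous and genuinely set-valued operators.

**Definition 2.3.** A *state* $X$ consists of a pair $(y,b)$ with $b\in B(y)$ and pairs $(x_i,u_i)$ with $u_i\in T_i(x_i)$, $1\le i\le m$. We call $y$ its *point*. Its *residual* and *spread* are
$$r=b+N(u),\qquad d=\Big(\sum_{i=1}^m\theta_i\|x_i-y\|^2\Big)^{1/2}.$$

The solutions of (2.2) are exactly the points of states with $r=0$ and $d=0$.

**Lemma 2.1.** *Let (2.5) hold on $D$, and let $X,X'$ be states with all $x_i,x_i'\in D$. Then*
$$\langle r-r',y-y'\rangle\ge-\alpha(d+d')^p.\tag{2.6}$$
*If $s>0$ and $\sum_i\theta_i\|x_i-x_i'\|^2\le s^2$, then also*
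$$\|N(u)-N(u')\|\le4\alpha s^{p-1}.\tag{2.7}$$

*Proof.* Changing one argument at a time, write $N(u)-N(u')=\sum_i\Delta_i$. By (2.5),
$$\langle\Delta_i,x_i-x_i'+w\rangle\ge-\alpha_i\|w\|^p,\quad\forall w\in H.$$
Take $w=w_i=(y-x_i)-(y'-x_i')$, sum over $i$, and add $\langle b-b',y-y'\rangle\ge0$. This gives (2.6), because
$$\sum_i\alpha_i\|w_i\|^p\le\alpha\Big(\sum_i\theta_i\|w_i\|^2\Big)^{p/2}\le\alpha(d+d')^p.$$
If $\Delta_i\ne0$ and $t>\|x_i-x_i'\|$, the choice $w=-2t\Delta_i/\|\Delta_i\|$ gives $\|\Delta_i\|\le4\alpha_it^{p-1}$. Letting $t$ decrease to $\|x_i-x_i'\|$ and using Jensen's inequality, we get (2.7). □

For $D=H$, inequality (2.6) with $d'=0$ says that $r$ belongs to the $\alpha d^p$-enlargement of $F+B$ at $y$, in the sense of [2]. Thus a state with small $r$ and $d$ certifies an approximate solution.

**Example 2.1.** For $T_1=T_2=I$ and $B=0$, the Douglas-Rachford scheme is
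$$x_{n+1}+\lambda N(x_{n+1},y_n)=y_n,\qquad y_{n+1}+\lambda N(x_{n+1},y_{n+1})=y_n.\tag{2.8}$$
Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put
$$N(u,v)=(u+e_3)\times v-e_1.$$
In each argument $N$ is affine with a skew linear part, so it is separately maximal monotone. The point $-e_2$ solves (2.2). For any $\lambda>0$, let
$$y_n=\lambda^{-2}e_2+n\lambda e_1,\qquad x_n=y_n-e_3.$$
Then $N(x_{n+1},y_n)=\lambda^{-1}e_3-e_1$ and $N(x_{n+1},y_{n+1})=-e_1$. Hence (2.8) holds, although $\|y_n\|\to\infty$ and the residual does not tend to zero. So the Lions-Mercier convergence theorem does not extend to separately monotone operators.

## 3. Main Results

We use the increments of $N$, caused by changing one argument, in place of the missing summands. Their accumulated values depend on the path taken, so we do not compare them with a solution. Instead we damp the iteration. This reduces a regularized residual, while the points $x_i$ drift apart by a controlled amount. An outer iteration then keeps the total drift small.

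Put $x_0=y$, $\pi_0=1/2$ and $\pi_i=\theta_i/2$ for $i\ge1$. For $\xi\in H^{m+1}$, write $\bar\xi=\sum_{i=0}^m\pi_i\xi_i$.

**Algorithm 3.1.** Let a state $X$, a center $c\in H$, and numbers $\nu>0$ and $0<\eta\le1/80$ be given. Set
$$\rho=r+\nu(y-c),\qquad\gamma=\eta/\nu,\qquad q_0=\dots=q_m=-\gamma\rho.$$
Perform the following sweep $K=\lceil5/\eta\rceil$ times.

*Predictor.* For $i=0,\dots,m$ in turn, replace the $i$-th pair of the state, keeping the other pairs at their current values. Choose the new pair so that the resulting increments $\xi_i$ of $x_i$ and $\Delta_i$ of $r$ satisfy
$$\xi_i+\zeta_i=q_i,\qquad\text{where }\zeta_i=\gamma\Delta_i/\pi_i.\tag{3.1}$$

*Corrector.* Replace each $q_i$ by $(1-\eta)(\bar\xi+\zeta_i-\bar\zeta)$.

Denote the final state by $S(X;c,\nu,\eta)$.

**Remark 3.1.** For $i\ge1$, (3.1) is problem (2.4) with parameter $\gamma/\pi_i$ and $z=x_i+q_i+(\gamma/\pi_i)N(u)$. For $i=0$, it is problem (2.3) with parameter $2\gamma$ and $z=y+q_0+2\gamma b$. Hence a sweep costs $m+1$ calls. When $N$ is a sum, the sweep is a damped incremental form of Spingarn's method of partial inverses [15].

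**Lemma 3.1.** *The state $X'=S(X;c,\nu,\eta)$ satisfies*
$$\|r'+\nu(y'-c)\|\le\frac{\|\rho\|}{40},\qquad d'\le d+\frac{2\eta\|\rho\|}{\nu},\qquad\|y'-y\|\le\frac{3\|\rho\|}{2\nu}.\tag{3.2}$$

*Proof.* Give $H^{m+1}$ the inner product $\sum_i\pi_i\langle\xi_i,\zeta_i\rangle$. Let $P\xi=(\bar\xi,\dots,\bar\xi)$ and $Q=I-P$. These are complementary orthogonal projections. We index the sweeps by a superscript $n$.

The monotonicity of $B$ and the separate monotonicity of $N$ give $\langle\xi_i^n,\zeta_i^n\rangle\ge0$ for every $i$. Therefore $\|\xi^n\|$, $\|\zeta^n\|$ and $\|\xi^n-\zeta^n\|$ are at most $\|q^n\|$. Since $P-Q$ is an isometry and
$$q^{n+1}=(1-\eta)(P\xi^n+Q\zeta^n)=\frac{1-\eta}2\big(q^n+(P-Q)(\xi^n-\zeta^n)\big),$$
we have $\|q^n\|\le(1-\eta)^nE$, where $E=\gamma\|\rho\|$. Put $\Xi=\sum_{n<K}\xi^n$ and $Z=\sum_{n<K}\zeta^n$. Then
$$\max\{\|\Xi\|,\|Z\|\}\le\big(1-(1-\eta)^K\big)E/\eta.\tag{3.3}$$
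In particular, $\|y'-y\|=\|\Xi_0\|\le\sqrt2E/\eta$, which gives the third estimate.

Summing the identities $q^n-q^{n+1}=P(\zeta^n+\eta\xi^n)+Q(\xi^n+\eta\zeta^n)$, we get
$$q^0-q^K=P(Z+\eta\Xi)+Q(\Xi+\eta Z).\tag{3.4}$$
Let $W=Q\Xi$. Since $Qq^0=0$, (3.4) gives $W=-\eta QZ-Qq^K$. Hence $\|W\|\le E$ by (3.3). Moreover $\bar W=0$ means that $W_0=-\sum_{i\ge1}\theta_iW_i$. It follows that $\|W_0\|\le\|W\|\le E$ and
$$\sum_{i\ge1}\theta_i\|W_i-W_0\|^2=2\|W\|^2+2\|W_0\|^2\le4E^2.$$
As $x_i'-y'=x_i-y+W_i-W_0$, the second estimate follows.

Finally, the increments $\Delta_i$ telescope, so $\bar Z=\gamma(r'-r)$. Taking means in (3.4) and using $\eta=\gamma\nu$, we obtain
$$r'+\nu(y-c)+\nu\bar\Xi=-\bar q^K/\gamma.$$
Since $y'=y+\bar\Xi+W_0$, this yields
$$\|r'+\nu(y'-c)\|\le\|q^K\|/\gamma+\nu\|W_0\|\le(e^{-5}+\eta)\|\rho\|\le\|\rho\|/40.$$
This proves the first estimate. □

**Algorithm 3.2.** Let $a\in H$, $R>0$, the order $p$ and the constants $\alpha_i$ be given. Put $\mu_t=\alpha R^{p-2}2^{-pt}$.

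*Start.* Set $x_i=a$ and choose $u_i\in T_i(a)$ for $1\le i\le m$. Solve
$$b+N(u)+8\mu_0(y-a)=0,\qquad b\in B(y).$$
Call this state $X_{-1}$.

*Round $t=0,1,2,\dots$* Let $k=2^t$, and let $c$ be the point of $X_{t-1}$.

(a) Form a state $X$ by keeping the pair $(y,b)$ of $X_{t-1}$, setting $x_i=c$ and choosing $u_i\in T_i(c)$ for $1\le i\le m$.

(b) For $j=t,t-1,\dots,0$, perform *stage $j$*: replace $X$ by $S(X;c_j,\nu_j,\eta_j)$, where
$$\nu_j=4^j\mu_t,\qquad\eta_j=\frac{2^{j/2}}{320k},\qquad c_j=c\ \ (j\ge1),\qquad c_0=a.$$

The resulting state is $X_t$, with point $y_t$, residual $r_t$ and spread $d_t$.

Step (a) removes the spread but may make the residual large. Step (b) makes it small again. The previous state $X_{t-1}$ guarantees that stage $j$ has to move only a distance $O(2^{-j}R)$. This makes both the costs and the drifts of the stages geometric series.

**Theorem 3.1.** *Let $B$ be maximal monotone and $N$ separately maximal monotone. Suppose that (2.2) has a solution $x^*$ with $\|x^*-a\|\le R$. Suppose also that $N$ is partially relaxed monotone of order $p\in[1,2]$ on the closed ball $D$ with center $a$ and radius $(70+2/\sqrt\theta)R$. Then, for every $t\ge0$ and $k=2^t$, Algorithm 3.2 produces $X_t$ within $11000(m+1)k$ calls, and*
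$$d_t\le\frac Rk,\qquad\|r_t\|\le\frac{5\alpha R^{p-1}}{k^p},\qquad\|y_t-x^*\|\le3R.\tag{3.5}$$
*In particular,*
$$\langle v,y_t-z\rangle\le26\,\alpha\Big(\frac Rk\Big)^p\quad\text{whenever }\|z-a\|\le R,\ v\in F(z)+B(z).\tag{3.6}$$

*Proof.* Call a state *admissible* if $\|y-a\|\le70R$ and $d\le2R$. Since $\|x_i-y\|\le d/\sqrt\theta$, all points $x_i$ of an admissible state lie in $D$. Let $X^*$ be a state with point $x^*$, residual $0$ and spread $0$.

We prove by induction that, at the beginning of round $t$,
$$\|y_{t-1}-a\|\le4R,\qquad d_{t-1}\le2R/k,\qquad\|r_{t-1}\|\le20\mu_tR.\tag{3.7}$$

*Step 1: the start.* Let $J$ be the resolvent of $B/(8\mu_0)$, and let $h=(N(u)-N(u^*))/(8\mu_0)$, where $u$ belongs to $X_{-1}$. By (2.7), $\|h\|\le R/2$. We have
$$y_{-1}=J\big(a-N(u)/(8\mu_0)\big),\qquad x^*=J\big(x^*-N(u^*)/(8\mu_0)\big).$$
Since $I-J$ is nonexpansive, $\|a-y_{-1}-h\|\le\|a-x^*-h\|\le3R/2$. Thus $d_{-1}=\|y_{-1}-a\|\le2R$ and $\|r_{-1}\|\le16\mu_0R$. This proves (3.7) for $t=0$.

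*Step 2: the stages of a round.* Assume (3.7). Write $\mu=\mu_t$ and $R_j=2^{-j}R$, so that
$$\nu_jR_j=2^j\mu R,\qquad\nu_jR_j^2=\mu R^2=\alpha(R/k)^p.$$
We claim that, at the beginning of stage $j$,
$$\|r+\nu_j(y-c_j)\|\le40\nu_jR_j,\qquad\|y-a\|\le10R.\tag{3.8}$$

After step (a) we have $y=c$ and $d=0$. By (2.7) and (3.7),
$$\|r\|\le20\mu R+4\alpha(2R/k)^{p-1}\le28k\mu R=28\nu_tR_t.$$
The term $\nu_t(y-c_t)$ vanishes if $t\ge1$, and has norm at most $4\mu R$ if $t=0$. So (3.8) holds for $j=t$.

Suppose that (3.8) holds for the stages $t,\dots,j$. By Lemma 3.1, at the end of stage $j$ we have $\|y-a\|\le10R+60R_j\le70R$ and
$$\|r+\nu_j(y-c_j)\|\le\nu_jR_j,\qquad d\le\sum_{l=j}^t80\eta_lR_l\le\frac R{4k}\sum_{l\ge0}2^{-l/2}\le\frac Rk.\tag{3.9}$$
In particular, this state is admissible.

Let $j\ge1$. Applying (2.6) to this state and $X_{t-1}$, we get
$$\langle r-r_{t-1},y-c\rangle\ge-\alpha(3R/k)^p\ge-9\nu_jR_j^2.$$
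Also $\|r_{t-1}\|\le20\mu R\le10\nu_jR_j$. Together with (3.9), this gives
$$\nu_j\|y-c\|^2=\langle r+\nu_j(y-c),y-c\rangle-\langle r,y-c\rangle\le11\nu_jR_j\|y-c\|+9\nu_jR_j^2.$$
Hence $\|y-c\|\le12R_j\le6R$, and so $\|y-a\|\le10R$. Furthermore,
$$\|r+\nu_{j-1}(y-c)\|\le\nu_jR_j+\tfrac34\nu_j\cdot12R_j=20\nu_{j-1}R_{j-1}.$$
When $j=1$, changing the center from $c$ to $a$ adds at most $4\nu_0R_0$. Thus (3.8) holds for stage $j-1$, and the claim is proved.

*Step 3: the end of a round.* By (3.9) with $j=0$, we have $d_t\le R/k$ and $\|r_t+\mu(y_t-a)\|\le\mu R$. Applying (2.6) to $X_t$ and $X^*$ gives $\langle r_t,y_t-x^*\rangle\ge-\mu R^2$. Therefore
$$\begin{aligned}\mu\|y_t-x^*\|^2&=\langle r_t+\mu(y_t-a)+\mu(a-x^*),\,y_t-x^*\rangle-\langle r_t,y_t-x^*\rangle\\&\le2\mu R\|y_t-x^*\|+\mu R^2.\end{aligned}$$
It follows that $\|y_t-x^*\|\le3R$, $\|y_t-a\|\le4R$ and $\|r_t\|\le5\mu R$. This proves (3.5). Since $\mu_t\le4\mu_{t+1}$, it also proves (3.7) for round $t+1$.

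For $z$ and $v$ as in (3.6), there is a state with point $z$, residual $v$ and spread $0$. By (2.6),
$$\langle v,y_t-z\rangle\le\|r_t\|\,\|y_t-z\|+\alpha d_t^p\le26\mu R^2.$$

*Step 4: the cost.* Round $t$ has $\sum_{j=0}^t\lceil1600k2^{-j/2}\rceil\le5464k$ sweeps and $m$ further calls. So it uses at most $5500(m+1)k$ calls. Summing over the rounds and adding the $m+1$ calls of the start gives the stated bound. □

**Remark 3.2.** By Remark 2.1, the case $p=1$ applies to every solvable problem for which $N(T_1(D),\dots,T_m(D))$ is bounded for bounded $D$. This includes Example 2.1.

Further unbounded summands can also be included. To solve $0\in F(x)+B_1(x)+B_2(x)$ with $B_1,B_2$ maximal monotone, work in $H\times H$ with $B(x,w)=B_1(x)\times B_2^{-1}(w)$. Let $N$ act in the first component, and add the skew map $(x,w)\mapsto(w,-x)$ as one more argument.

We next consider convergence of the points. Write $G=F+B$. Separate monotonicity makes $F$ monotone, so $G$ is maximal monotone whenever $F$ is single-valued and continuous. By (2.7), this is automatic if $p>1$ and $D=H$.

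**Corollary 3.1.** *In addition to the assumptions of Theorem 3.1, let $G$ be maximal monotone.*

*(i) If $G$ is strongly monotone with constant $\tau>0$, then $\|y_t-x^*\|^2\le64\alpha R^p/(\tau k^p)$.*

*(ii) Let $\tau_t>0$ satisfy $\tau_t\to0$ and $2^{pt}\tau_t\to\infty$. Let $w_t$ be the point produced in round $t$ when Algorithm 3.2 is run with $B+\tau_t(I-a)$ in place of $B$. Then $w_t$ converges strongly to the solution of (2.2) nearest to $a$.*

*Proof.* (i) Let $z=(I+G/\tau)^{-1}y_t$, so that $\tau(y_t-z)\in G(z)$. Strong monotonicity gives $\langle y_t-z,z-x^*\rangle\ge\|z-x^*\|^2$. Hence
$$\|z-x^*\|\le\|y_t-z\|\le\|y_t-x^*\|\le3R,$$
and $z\in D$. By (2.6) and (3.5),
$$\tau\|y_t-z\|^2\le3R\|r_t\|+\alpha d_t^p\le16\alpha(R/k)^p.$$
Since $\|y_t-x^*\|\le2\|y_t-z\|$, the assertion follows.

(ii) The zero $x_\tau$ of $G+\tau(I-a)$ satisfies $\|x_\tau-a\|\le\|x^*-a\|\le R$. It converges strongly to the projection of $a$ onto $G^{-1}(0)$ as $\tau\downarrow0$, see [1], Chapter 23. Part (i), applied to the regularized problem, gives $\|w_t-x_{\tau_t}\|\to0$. □

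Under the monotonicity hypothesis of [18], the spread can be removed entirely. The proof uses the accumulative regularization of Lan, Ouyang and Zhang [9].

**Corollary 3.2.** *Let the assumptions of Theorem 3.1 hold with $p=2$ and with (2.5) valid on $H$. For $0<\varepsilon\le\alpha R$, one can find $w\in H$ and $v\in G(w)$ with $\|v\|\le\varepsilon$ in $O(m\sqrt{\alpha R/\varepsilon})$ calls.*

*Proof.* Put $\tau_s=4^s\varepsilon/(24R)$, and let $n$ be the least index with $\tau_n\ge\alpha$. Start from $G_{-1}=G$, $x^*_{-1}=x^*$ and $z_0=a$.

For $s=0,\dots,n$, suppose that $\|z_s-x^*_{s-1}\|\le8^{-s}R$. Let $x_s^*$ be the zero of $G_s=G_{s-1}+\tau_s(I-z_s)$. Firm nonexpansiveness of the resolvents of $G_{s-1}$ shows that $\|x_s^*-z_s\|$ and $\|x_s^*-x_{s-1}^*\|$ are at most $8^{-s}R$. We absorb the regularizing terms in $B$. Corollary 3.1(i), with starting point $z_s$ and radius $8^{-s}R$, then yields $z_{s+1}$ with $\|z_{s+1}-x_s^*\|\le8^{-s-1}R$ in $O(m\sqrt{\alpha/\tau_s})$ calls. These costs sum to $O(m\sqrt{\alpha R/\varepsilon})$.

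We have $\|x_n^*-z_s\|\le2\cdot8^{-s}R$. Hence
$$\hat v=\sum_{s=0}^n\tau_s(z_s-x_n^*)\in G(x_n^*),\qquad\|\hat v\|\le4\tau_0R.$$
Also $z=z_{n+1}$ satisfies $\alpha\|z-x_n^*\|\le\tau_0R/8$. Put
$$w=(I+B/\alpha)^{-1}(z-F(z)/\alpha),\qquad v=\alpha(z-w)+F(w)-F(z)\in G(w).$$
By (2.7), $F$ is $4\alpha$-Lipschitz. Since $x_n^*=(I+B/\alpha)^{-1}(x_n^*-F(x_n^*)/\alpha+\hat v/\alpha)$, we get $\|w-x_n^*\|\le5\|z-x_n^*\|+\|\hat v\|/\alpha$. Therefore
$$\|v\|\le5\alpha\|z-w\|\le30\alpha\|z-x_n^*\|+5\|\hat v\|\le24\tau_0R=\varepsilon.\qquad\square$$

**Remark 3.3.** A $\beta$-cocoercive operator satisfies (2.5) with $p=2$ and constant $1/(4\beta)$. By [13], deterministic methods that only evaluate $F$, such as the method of [18], need at least a constant times $\alpha R/\varepsilon$ evaluations for the task of Corollary 3.2 in the worst case.

Finally, we show that Theorem 3.1 is sharp in both $k$ and $m$. The proof adapts the resisting oracle of Woodworth and Srebro [17] for finite sums.

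**Theorem 3.2.** *Let $H$ be infinite dimensional, $m\ge2$, $k\ge1$, $p\in[1,2]$ and $\alpha,R>0$. Consider a deterministic method that makes at most $k\lfloor m/2\rfloor$ calls and returns a point $y$. There is a problem with $B=0$ and $N(u)=u_1+\dots+u_m$ having the following properties. It satisfies the assumptions of Theorem 3.1 with $a=0$, and (2.5) holds on $H$ with $\alpha_i=\alpha/m$. Every state with point $y$ satisfies*
$$d>\frac R{30k}\qquad\text{or}\qquad\|r\|\ge\frac{\alpha R^{p-1}}{128k^p}.$$

*Proof.* We shall choose orthonormal vectors $e_1,\dots,e_k$ and sets $I_1,\dots,I_k\subset\{1,\dots,m\}$ of size $\lceil m/2\rceil$. Put $e_0=0$, $h(t)=|t|^p/p$ and $\kappa=\alpha k^{p/2-1}/(8m)$. Define
$$\delta_1(x)=\langle x,e_1\rangle-R/\sqrt k,\qquad\delta_j(x)=\langle x,e_j-e_{j-1}\rangle\quad(j\ge2),$$
$$f_i(x)=\kappa\sum_{j:\,i\in I_j}h(\delta_j(x)),\qquad T_i=\partial f_i.$$
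Then $N$ is separately maximal monotone, and $x^*=(R/\sqrt k)\sum_je_j$ is a solution of norm $R$.

For $s\in\partial h(t)$, $s'\in\partial h(t')$ and $\omega\in\mathbb R$, we have
$$(s-s')(t-t'+\omega)\ge-2|\omega|^p.$$
Indeed, the left side is nonnegative if $|\omega|\le|t-t'|$, and otherwise $|s-s'|\le2|\omega|^{p-1}$. Moreover, $\sum_j|\langle w,e_j-e_{j-1}\rangle|^p\le4k^{1-p/2}\|w\|^p$ for all $w\in H$. So (2.5) holds on $H$ with $\alpha_i=8\kappa k^{1-p/2}=\alpha/m$.

Calls to $B$ give no information. Every other call asks for a subgradient or a proximal point of some $f_i$ at some query point. Divide the calls into $k$ consecutive blocks of at most $\lfloor m/2\rfloor$ calls. During block $j$, answer using only the terms of $f_i$ with index less than $j$, selecting $0\in\partial h(0)$ in subgradient calls. After the block, choose $I_j$ among the indices not called in it. Choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all query points so far. Choose $e_k$ orthogonal to the output $y$ as well.

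These answers are correct for the final functions. Indeed, a function called in block $j$ has no term of index $j$. Its terms of larger index are nonnegative and vanish on the orthogonal complement of $e_j,\dots,e_k$. That subspace contains the query point and the proximal point returned.

Now take a state with point $y$ and $d\le R/(30k)$. Since $y\perp e_k$, we have $\sum_j\delta_j(y)=-R/\sqrt k$. Let $\omega_{ij}=\delta_j(x_i)-\delta_j(y)$, and let $V_j$ be the root mean square of $\omega_{ij}$ over $i\in I_j$. Then $\sum_jV_j^2\le8d^2$, so $\sum_jV_j\le R/(10\sqrt k)$. Hence there is an index $j$ with
$$\sigma:=-\delta_j(y)\ge5V_j+\frac R{2k^{3/2}}.\tag{3.10}$$

Every $s\in\partial h(-\sigma+\omega)$ satisfies
$$s\le\sigma^{p-1}\big(6\omega^2/\sigma^2-1/2\big).\tag{3.11}$$
For $|\omega|\le\sigma/2$, this follows from $s\le-\sigma^{p-1}/2$. For $|\omega|>\sigma/2$, it follows from $s\le|\omega|^{p-1}\le4\sigma^{p-3}\omega^2$.

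The residual has the form $r=\sum_lS_l(e_l-e_{l-1})$, where $S_l=\kappa\sum_{i\in I_l}s_{il}$ and $s_{il}\in\partial h(\delta_l(x_i))$. By (3.10) and (3.11), $S_j\le-\kappa m\sigma^{p-1}/8$. On the other hand, $|S_j|=|\langle r,e_j+\dots+e_k\rangle|\le\sqrt k\,\|r\|$. Consequently,
$$\|r\|\ge\frac{\kappa m}{8\sqrt k}\Big(\frac R{2k^{3/2}}\Big)^{p-1}\ge\frac{\alpha R^{p-1}}{128k^p}.\qquad\square$$

**Remark 3.4.** By Theorems 3.1 and 3.2, for large $k$ the worst-case number of calls needed to reach the spread and residual in (3.5) is of exact order $mk$. This holds for sums and for general separately monotone couplings alike. The statement concerns deterministic methods and counts calls, not the work inside a call. We have not tried to optimize the numerical constants.
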